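# A Sharp Lower Bound for Extrapolating the Fischer–Burmeister Smoothing of a Bilevel Optimization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we determine how far extrapolation can reduce the error of Fischer–Burmeister smoothing when the smoothing parameter cannot go below a fixed value $\hat\varepsilon$. The lower level consists of independent convex quadratic blocks with Slater points and quadratic growth. In each block, the degrees of the constraints sum to at most $d\ge2$. The upper objective is Lipschitz in the lower variables, and the upper constraints do not involve them. After normalization, the best fixed linear combination of $k$ smoothed lower-level solutions has worst-case error
$$\Theta\big(\sqrt{d\hat\varepsilon}\;k^{-\beta}\big),\qquad \beta=\frac2\pi\arcsin\frac1{\sqrt d},$$
with absolute constants. One linear lower level with $d$ constraints gives the lower bound for all nodes and weights. For affine upper objectives and arbitrarily many blocks, the same order is optimal among all deterministic adaptive procedures that read $k$ smoothed objective values. If these values have a small error $\eta$, then $k$ is replaced by $\min\{k,\log(\sqrt{d\hat\varepsilon}/\eta)\}$. Strong convexity does not improve the exponent.

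**Keywords:** bilevel optimization; Fischer–Burmeister function; extrapolation; lower bound; optimal recovery

**MSC:** 90C33; 65B05; 65K05

## 1. Introduction

We consider the bilevel problem
$$\min_{v\in V}\ f_u(v,w)\quad\text{s.t.}\quad w\in\operatorname*{argmin}_{w'}\{f_l(v,w'):\ g_l(v,w')\le0\},\tag{1}$$
where $V\subseteq\mathbb R^{n_1}$, $w\in\mathbb R^{n_2}$, and $g_l$ has $m_2$ components. A common approach replaces the lower level by its Karush–Kuhn–Tucker (KKT) conditions and then smooths the complementarity conditions, see [1–3].

**Definition 1.** *For $\varepsilon>0$, the smoothed Fischer–Burmeister function is $\psi(a,b,\varepsilon)=\sqrt{a^2+b^2+\varepsilon}-a-b$.*

Its zeros are the pairs with $a>0$, $b>0$ and $ab=\varepsilon/2$. The smoothed KKT system is
$$\nabla_wf_l+\nabla_wg_l\,\lambda=0,\qquad \psi(\lambda_j,-g_{l_j},\varepsilon)=0,\quad j=1,\dots,m_2.\tag{2}$$
Under our assumptions, the lower level has a unique solution $w_*(v)$, and (2) determines a unique point $w_\varepsilon(v)$. We write
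$$F(v)=f_u(v,w_*(v)),\qquad F_\varepsilon(v)=f_u(v,w_\varepsilon(v)).$$

The FBACTR algorithm of Elsobky and Ashry [1] fixes $\varepsilon=\hat\varepsilon=10^{-3}$ and applies a trust-region method with stopping tolerance $10^{-10}$. A positive parameter keeps the second derivatives of $\psi$ bounded, but it also limits the accuracy. In Test Problem 8 of [1], for example, the exact upper variables equal $0.75$ and the reported ones equal $0.7513$. This contrast suggests a question. If (2) can be solved very accurately, but only for $\varepsilon\ge\hat\varepsilon$, how much of the smoothing error can be removed?

System (2) describes the logarithmic barrier path of the lower level. For a strongly convex lower level, the known uniform bound on $|F_\varepsilon-F|$ has order $\sqrt{m_2\varepsilon}$, see [4] and [5, Theorem 3.1]. Extrapolation along barrier paths goes back to Fiacco and McCormick [6]. Bach [7] obtains arbitrarily high orders by Richardson extrapolation of a related smoothing. Such orders, like the analyticity results in [8,9], describe one fixed problem as the parameter tends to zero. In (1), an estimate must hold for all $v$ at once, and here the parameter does not tend to zero.

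We answer the question for the convex quadratic lower levels specified in Section 3.1. Put
$$\Delta=\sqrt{d\hat\varepsilon},\qquad \alpha=\arcsin(d^{-1/2})\in(0,\pi/4],\qquad \beta=2\alpha/\pi .$$

- Theorem 1 shows that the best fixed linear rule with $k$ nodes has worst-case error of exact order $\Delta k^{-\beta}$.
- Theorem 2 gives the exact order for deterministic adaptive procedures that read inexact values of $F_\varepsilon(v)$. There, $f_u$ is affine in $w$ and the number of blocks is unrestricted.
- Theorem 3 shows that, for fixed $d$, both lower bounds hold for strongly convex lower levels up to the square root of a logarithm.

The lower bounds are the main contribution. They concern the use of smoothed solutions, and do not restrict methods that solve the exact lower level from its data.

Blaschke products are the classical extremal functions in the recovery of analytic functions, see [10]. The effect of noise on analytic continuation is studied in [11,12], and the zero-data argument for adaptive procedures is standard, see [13]. We use these ideas. However, a lower bound over all bounded analytic functions does not by itself apply to the much smaller family produced by (2). Our main step is to build nearly extremal functions from actual lower-level solutions, with a loss that is independent of $d$.

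We write $\hat g(\xi)=\int_{\mathbb R}g(x)e^{i\xi x}dx$ for the Fourier transform. The letter $C$ denotes absolute constants, and constants with subscript $d$ depend only on $d$.

Section 2 describes the extrapolation technique. Section 3 contains the assumptions, the lemmas and the main theorems. Section 4 gives examples and comparisons, and Section 5 concludes.

## 2. Fischer–Burmeister Smoothing with an Extrapolation Technique

### 2.1. Extrapolation Rules and Evaluation Procedures

**Definition 2.** *A $k$-point rule $\mathcal R$ consists of nodes $\varepsilon_1,\dots,\varepsilon_k\ge\hat\varepsilon$ and real weights $c_1,\dots,c_k$ with sum one. They may depend on $d$, $k$ and $\hat\varepsilon$, but not otherwise on the problem. The extrapolated problem is*
$$\min_{v\in V}\ F^{\mathcal R}(v):=f_u\Big(v,\sum_{j=1}^kc_jw_{\varepsilon_j}(v)\Big).\tag{3}$$

If the weights did not sum to one, translating $w$ would make the error unbounded. Problem (3) is a single-level problem with $k$ copies of (2) as constraints. For $k=1$ and $\varepsilon_1=\hat\varepsilon$, it is the smoothed problem of [1]. The *loss* of a decision $v$ is $F(v)-\inf_VF$.

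**Definition 3.** *A $(k,\eta)$-procedure estimates $F(v)$ at a given $v$. It makes at most $k$ queries $\varepsilon\ge\hat\varepsilon$, and each answer is an arbitrary number within $\eta$ of $F_\varepsilon(v)$. The queries and the final estimate may be any deterministic functions of $d,k,\hat\varepsilon,\eta$ and the earlier answers.*

### 2.2. Extrapolated Fischer–Burmeister Algorithm

The following rule will be shown to have the optimal order.

---

**Algorithm 1** Extrapolated smoothing

*Step 1.* Set $a=1/(2k)$. For $j=1,\dots,k$, set $\zeta_j=1+(j-1)/k$ and $\varepsilon_j=\hat\varepsilon\,\zeta_j^{2\beta}\in[\hat\varepsilon,2\hat\varepsilon]$.

*Step 2.* Compute
$$\tilde c_j=\frac{2a\zeta_j}{(\zeta_j+a)^2}\prod_{l\ne j}\frac{\zeta_l+\zeta_j}{\zeta_l-\zeta_j},\qquad c_j=\frac{\tilde c_j}{\sum_l\tilde c_l}.$$

*Step 3.* Solve problem (3).

---

## 3. Error Analysis

### 3.1. Standard Assumptions

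Fix an integer $d\ge2$. The class $\mathcal P_d$ consists of the problems (1) that satisfy the following conditions for every $v\in V$.

- **[SA1.]** The lower level splits into one or finitely many independent blocks. In each block, the objective and the constraints are convex polynomials of degree at most two in the lower variables. The degrees of the constraints of each block sum to at most $d$.
- **[SA2.]** Each block has a strictly feasible point.
- **[SA3.]** Each block carries a norm. Its objective $f$ has a minimizer $w_*$ on the feasible set, and $f(w)-f(w_*)\ge\frac12\|w-w_*\|^2$ on that set.
- **[SA4.]** The function $f_u(v,\cdot)$ is 1-Lipschitz on $\mathbb R^{n_2}$ for the maximum of the block norms.

The constants in SA3 and SA4 are normalizations. For linear constraints, $d$ bounds the number of constraints in a block. Linear independence and strict complementarity are not assumed.

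### 3.2. Main Lemmas for the Upper Bound

In this section, we fix $v$ and one block. It has variable $w\in\mathbb R^n$, objective $f$ with Hessian $Q$, constraints $g_j\le0$, and a strictly feasible point $w^\circ$. By SA3, $f$ is not affine on any feasible line through $w_*$. Hence
$$\text{if }Qu=0\text{ and every }g_j\text{ is constant in the direction }u,\text{ then }u=0.\tag{4}$$

Put $\mu=\varepsilon/2$. System (2) says that $w$ is a stationary point of $f-\mu\sum_j\log(-g_j)$. This function has compact sublevel sets by SA3, and a positive definite Hessian by (4). So $w_\varepsilon$ exists, is unique, and is continuous in $\varepsilon>0$.

As a tool, we need a bound on $w_\varepsilon$ for complex $\varepsilon$. Define the homogeneous polynomial of degree $d$
$$P(w_0,w)=w_0^d\prod_j\big(-g_j(w/w_0)\big).$$
Each quadratic factor is positive at $z^\circ=(1,w^\circ)$ and nonpositive on $\{w_0=0\}$, so it has real roots on every line parallel to $z^\circ$. Thus $P$ is hyperbolic in the direction $z^\circ$.

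We use the following results of Gårding [14], see also [15]. The component $\Lambda$ of $\{P\neq0\}\subset\mathbb R^{n+1}$ that contains $z^\circ$ is an open convex cone. For $z=z'+iz''$ with $z'\in\Lambda$, there are angles $\phi_1,\dots,\phi_d\in(-\pi/2,\pi/2)$ such that
$$P(sz'+tz'')=P(z')\prod_{j=1}^d(s+t\tan\phi_j).\tag{5}$$
For real $s,t$, the point $sz'+tz''$ lies in $\Lambda$ exactly when all factors in (5) are positive.

It follows that $P$ does not vanish at a point whose real or imaginary part lies in $\pm\Lambda$. By convexity, a real point $(1,w)$ lies in $\Lambda$ exactly when $w$ is strictly feasible.

**Lemma 1.** *Let $z'\in\Lambda$, let $u\in\mathbb R^{n+1}$, and write $P(z+tu)=P(z)\prod_{l=1}^d(1+t\rho_l)$. Each $\rho_l$ has the form $re^{-i\phi}$ with $r\in\mathbb R$ and $\min_j\phi_j\le\phi\le\max_j\phi_j$. If $u\in\overline\Lambda$, then $r\ge0$.*

**Proof.** Let $\rho_l=re^{-i\phi}\ne0$ with $\phi\in(-\pi/2,\pi/2]$. Since $P(\rho_lz-u)=0$, the vector $\operatorname{Im}(e^{-i\phi}z)$ is not in $\pm\Lambda$. Its factors in (5) are $\sin(\phi_j-\phi)/\cos\phi_j$. They cannot all have the same strict sign, which gives the range of $\phi$. If $u\in\overline\Lambda$ and $r<0$, then the zero $z-u/\rho_l$ of $P$ has real part in $\Lambda$, which is impossible. □

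Write $\mu=|\mu|e^{2i\omega}\ne0$ with $|\omega|<\alpha$. For $w=w'+iw''\in\mathbb C^n$, put $z=e^{-i\omega}(1,w)$. We call $(\mu,w)$ *admissible* if $z'\in\Lambda$ and
$$\nabla f(w)=\mu\,\nabla_wP(1,w)/P(1,w).\tag{6}$$
With the linear functional $L=DP(z)/P(z)$, Equation (6) becomes
$$\nabla f(w)^Tu=|\mu|e^{i\omega}L(0,u)\qquad(u\in\mathbb C^n).\tag{7}$$

**Lemma 2.** *Under SA1–SA3, the following hold at every admissible pair.*

*(i) $\sum_j\sin^2\phi_j\le d\sin^2\omega<1$.*

*(ii) The Jacobian of (6) with respect to $w$ is nonsingular.*

*(iii) $|\ell(w-w_*)|\le12\sqrt{d|\varepsilon|}$ for every real linear functional $\ell$ of norm at most one.*

**Proof.** (i) Differentiating (5) gives
$$L(z')=\sum_j\cos\phi_j\,e^{-i\phi_j},\qquad L(z'')=\sum_j\sin\phi_j\,e^{-i\phi_j}.$$
Since $(0,w'')=\sin\omega\,z'+\cos\omega\,z''$, we obtain
$$L(0,w'')=\sum_j\sin(\omega+\phi_j)e^{-i\phi_j}.\tag{8}$$
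The imaginary part of (7) with $u=w''$ is therefore
$$0\le w''^{\,T}Qw''=|\mu|\sum_j(\sin^2\omega-\sin^2\phi_j).\tag{9}$$
This proves (i).

Put $\phi_+=\max\{0,\phi_1,\dots,\phi_d\}$ and $\phi_-=\min\{0,\phi_1,\dots,\phi_d\}$. By (i), $\sin^2\phi_++\sin^2\phi_-<1$, so
$$\phi_+-\phi_-<\pi/2.\tag{10}$$

(ii) The Jacobian $\mathcal J$ is complex symmetric. For real $u$,
$$u^T\mathcal Ju=u^TQu+|\mu|\sum_l\rho_l^2,$$
where the $\rho_l$ belong to the direction $(0,u)$. By Lemma 1 and (10), every nonzero term has positive real part after multiplication by $e^{i(\phi_++\phi_-)}$.

Suppose all terms vanish. Then $Qu=0$ and each $g_j(w+tu)$ is constant in $t$. By convexity, $\nabla^2g_j\,u=0$, so $\nabla g_j^Tu$ vanishes identically. Now (4) gives $u=0$. Thus $\operatorname{Re}(e^{i(\phi_++\phi_-)}\mathcal J)$ is positive definite, and $\mathcal J$ is nonsingular.

(iii) Let $y=w'+\tan\omega\,w''$. Then $z'=\cos\omega\,(1,y)$, so $y$ is feasible. Since $\nabla f$ is affine, (7) gives
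$$\cos\omega\,\nabla f(y)^Tu=|\mu|\operatorname{Re}L(0,u)\qquad(u\in\mathbb R^n).$$
Lemma 1 gives $\operatorname{Re}L(1,w_*)\ge0$. Using also (8) and $\cos^2\omega\ge1/2$, we obtain
$$f(y)-f(w_*)\le\nabla f(y)^T(y-w_*)\le\frac{|\mu|\operatorname{Re}L(z')}{\cos^2\omega}\le2d|\mu|,\qquad|\nabla f(y)^Tw''|\le\sqrt2\,d|\mu| .$$

The factors of $(1,y+tw'')$ in (5) are $\sec\omega+t(\sin\omega+\cos\omega\tan\phi_j)$. By (10), either all $\tan\phi_j>-1$ or all $\tan\phi_j<1$. Hence $\tilde y=y+tw''$ is feasible for $t=1/2$ or for $t=-1/2$. By (9),
$$f(\tilde y)-f(w_*)\le2d|\mu|+d|\mu|/\sqrt2+|\mu|/8\le3d|\mu|.$$
By SA3, both $y$ and $\tilde y$ are within $\sqrt{3d|\varepsilon|}$ of $w_*$, so $\|w''\|\le4\sqrt{3d|\varepsilon|}$. Finally, $w=y+(i-\tan\omega)w''$ and $(1+4\sqrt2)\sqrt3<12$. □

**Lemma 3.** *Under SA1–SA3, $w_\varepsilon$ extends holomorphically to $|\arg\varepsilon|<\pi\beta$ and satisfies the bound of Lemma 2(iii) there.*

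**Proof.** By Lemma 2(ii), the projection $(\mu,w)\mapsto\mu$ from the admissible pairs to this sector is a local biholomorphism. We show that it is proper.

Let $\mu$ range over a compact subset of the sector. By Lemma 2, $w$ is bounded and all $\cos\phi_j$ are bounded away from zero. We have $L(z)=d$ and $z^\circ=e^{i\omega}z+(0,w^\circ-w)$, so $L(z^\circ)$ is bounded by (7).

Apply Lemma 1 with $u=z^\circ$. The numbers $\rho_l$ lie in a fixed sector $|\arg\rho|\le\phi_0<\pi/2$, and their sum is $L(z^\circ)$. Hence they are bounded. Since $\prod_l\rho_l=P(z^\circ)/P(z)$, the number
$$P(z')=|P(z)|\prod_j\cos\phi_j$$
is bounded away from zero. Thus limits of these admissible pairs are admissible.

The projection is therefore a covering of a simply connected set. The real path lies in one sheet, and that sheet is the graph of the required extension. □

**Lemma 4.** *Under SA1–SA3, the rule of Algorithm 1 is well defined and satisfies*
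$$\Big\|\sum_jc_jw_{\varepsilon_j}-w_*\Big\|\le51\,\Delta k^{-\beta},\qquad\sum_j|c_j|\le e^{4k}.$$

**Proof.** Put $R(\zeta)=\prod_j(\zeta_j+\zeta)/(\zeta_j-\zeta)$ and $T(\zeta)=aR(\zeta)/(\zeta+a)^2$. The residue of $T$ at $\zeta_j$ is $-\tilde c_j$, and all residues of $T$ sum to zero. Hence
$$\sum_j\tilde c_j=aR'(-a)=aR(-a)\sum_j\frac{2\zeta_j}{\zeta_j^2-a^2}\ge\frac12\Big(\frac{2k-1}{2k+1}\Big)^k\ge\frac16 .$$

Let $\|\ell\|\le1$, and put $\Phi(\zeta)=\ell(w_\varepsilon-w_*)$ with $\varepsilon=\hat\varepsilon\zeta^{2\beta}$. By Lemma 3, $\Phi$ is holomorphic for $\operatorname{Re}\zeta>0$, and $|\Phi(\zeta)|\le12\Delta|\zeta|^\beta$. Integrate $\Phi T$ along $\operatorname{Re}\zeta=s\in(0,1)$, close the contour on the right, and let $s\downarrow0$. Since $|R|=1$ on the imaginary axis,
$$\Big|\sum_j\tilde c_j\Phi(\zeta_j)\Big|\le\frac{12\Delta}{2\pi}\int_{\mathbb R}\frac{a|y|^\beta}{a^2+y^2}\,dy=\frac{6\Delta a^\beta}{\cos\alpha}\le6\sqrt2\,\Delta k^{-\beta}.$$
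As $36\sqrt2<51$, the first bound follows. For the second,
$$\sum_j|c_j|\le\frac6k\sum_{j=1}^k\frac{(4k)^{k-1}}{(j-1)!\,(k-j)!}=\frac{6(8k)^{k-1}}{k!}\le(8e)^k\le e^{4k}.\qquad\square$$

### 3.3. A Lower Level on a Simplex

For $p>0$ and $\delta\ge0$, consider the block
$$\min_{w\in\mathbb R^{d-1}}\ pS(w)+\frac{\delta(d-1)}2\|w\|_2^2\quad\text{s.t.}\quad w\ge0,\quad S(w):=\sum_iw_i\le p.\tag{11}$$
It has $d$ linear constraints, none of them redundant. Its solution $w_*=0$ satisfies linear independence and strict complementarity.

- For $\delta=0$, SA3 holds with the $\ell_1$ norm, and $S$ is 1-Lipschitz.
- For $\delta>0$, SA3 holds with the norm $\sqrt{\delta(d-1)}\,\|\cdot\|_2$, and $\sqrt\delta\,S$ is 1-Lipschitz.

Let $S_\varepsilon(p)=S(w_\varepsilon)$. By uniqueness, all coordinates of $w_\varepsilon$ are equal. So $S_\varepsilon(p)$ is the unique root in $(0,p)$ of
$$p+\delta S=\frac{\mu(d-1)}S-\frac\mu{p-S}.$$
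Put $\tau=\sqrt{d\varepsilon/2}$ and $\kappa=\cos\alpha=\sqrt{1-1/d}$. Then
$$S_\varepsilon(p)=\tau\,h_\delta\big(\log(p/\tau)\big),\tag{12}$$
where $h_\delta(x)$ is the unique root in $(0,e^x)$ of
$$H^2-2H\cosh x+\kappa^2=\delta H^2(1-e^{-x}H).\tag{13}$$
In particular, $h_0(x)=\cosh x-\sqrt{\cosh^2x-\kappa^2}$. Comparing the two sides of (13) at $H=0$ and $H=h_0$ gives
$$0<h_\delta\le h_0<\kappa,\qquad h_0(x)\le2e^{-|x|}.$$

The next lemma allows us to invert convolution with $h_\delta$. The case $\delta>0$ is needed only for Theorem 3.

**Lemma 5.** *There are $\delta_d,C_d>0$ with the following property. For each $\delta\in[0,\delta_d]$ there is $\theta\in(0,\pi/3]$ such that $|\theta-\alpha|\le C_d\delta$ and, for all real $\xi$,*
$$|\hat h_\delta(\xi)|\ge\frac{e^{-\theta|\xi|}}{8(1+\xi^2)},\qquad\Big|\frac{d}{d\xi}\hat h_\delta(\xi)\Big|\le13\,|\hat h_\delta(\xi)|.\tag{14}$$

**Proof.** *Reduction to a contour integral.* Let $\Omega=[-1,1]+i[0,\pi]$ and $\Gamma=\partial\Omega\cup\{|\operatorname{Re}x|\ge1\}$. For $|H|=\kappa$, the left side of (13) equals $2H(\operatorname{Re}H-\cosh x)$. For $x\in\Gamma$, its modulus is at least $c_de^{|\operatorname{Re}x|}$ with $c_d>0$.

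By Rouché's theorem, for small $\delta$ and all $x\in\Gamma$, Equation (13) has exactly one root in $|H|<\kappa$. This root extends $h_\delta$ holomorphically to a neighborhood of $\Gamma$, and it changes sign under $x\mapsto x+i\pi$. It is $O(e^{-|\operatorname{Re}x|})$, because
$$H(2\cosh x-\delta e^{-x}H^2)=\kappa^2+(1-\delta)H^2 .$$
Cauchy's theorem gives
$$(1+e^{-\pi\xi})\,\hat h_\delta(\xi)=\oint_{\partial\Omega}h_\delta(x)e^{i\xi x}dx.\tag{15}$$

*Evaluation of the integral.* For $0<\theta<\pi/2$, define
$$q_\theta(x)=\frac1\pi\int_\theta^{\pi-\theta}\frac{\sqrt{\sin^2y-\sin^2\theta}\,\sin y}{\cosh x-\cos y}\,dy=\cosh x-\sqrt{\cosh^2x-\cos^2\theta}.\tag{16}$$
The second equality is the Cauchy transform of a semicircle, with the square root asymptotic to $\cosh x$. Thus $h_0=q_\alpha$.

For $x$ near $\Omega$ and small $|\delta|$, exactly two roots of (13) lie in $|H|<5$. Their half-sum $u_\delta$ and squared half-difference $D_\delta$ are holomorphic in $(x,\delta)$. The function $D_0=\cosh^2x-\kappa^2$ has two zeros in $\Omega$, namely $i\alpha$ and $i(\pi-\alpha)$. Both are simple and interior.

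For real $\delta$, Equation (13) is invariant under $(x,H)\mapsto(\bar x+i\pi,-\bar H)$. So the zeros of $D_\delta$ in $\Omega$ are $\sigma+i\theta$ and $\sigma+i(\pi-\theta)$, where $\sigma,\theta$ are real and $|\sigma|+|\theta-\alpha|\le C_d\delta$. The quotient
$$\frac{D_\delta(x)}{\cosh^2(x-\sigma)-\cos^2\theta}$$
is holomorphic on $\Omega$. As $\delta\to0$, it tends to one uniformly on $\partial\Omega$, and hence on $\Omega$. Let $U$ be its principal square root. Choose $\delta_d$ so that $|U-1|\le1/2$, $|\sigma|\le1/2$ and $0<\theta\le\pi/3$.

On $\partial\Omega$, we have
$$h_\delta(x)-u_\delta(x)=U(x)\big(q_\theta(x-\sigma)-\cosh(x-\sigma)\big).$$
Indeed, both sides are nonvanishing square roots of $D_\delta$, they are continuous in $\delta$, and they agree for $\delta=0$. We may therefore replace $h_\delta(x)$ by $U(x)q_\theta(x-\sigma)$ in (15). Inserting (16) and taking the residue at $x=\sigma+iy$ gives
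$$\hat h_\delta(\xi)=\frac{e^{i\sigma\xi}}{\cosh(\pi\xi/2)}\int_\theta^{\pi-\theta}\sqrt{\sin^2y-\sin^2\theta}\;U(\sigma+iy)\,e^{(\pi/2-y)\xi}dy.\tag{17}$$

*Estimates.* Let $I(\xi)$ be the right side of (17) with $U=1$ and $\sigma=0$. Since $\operatorname{Re}U\ge1/2$, we have $|\hat h_\delta|\ge I/2$. The derivative of (17) has modulus at most $\frac32(1+\pi)I$. This proves the second bound in (14).

For $\theta\le y\le\pi/2$, we have $\sin^2y-\sin^2\theta\ge\sin^2(y-\theta)$. Therefore
$$I(\xi)\ge\frac{2\int_\theta^{\pi/2}\sin(y-\theta)\cosh((\frac\pi2-y)\xi)\,dy}{\cosh(\pi\xi/2)}=\frac{2\big(\cosh((\frac\pi2-\theta)\xi)-\sin\theta\big)}{(1+\xi^2)\cosh(\pi\xi/2)}\ge\frac{2(1-\sin\theta)e^{-\theta|\xi|}}{1+\xi^2}.$$
As $1-\sin(\pi/3)>1/8$, the first bound follows. □

### 3.4. Main Lemmas for the Lower Bound

Fix $\delta$ and $\theta$ as in Lemma 5, and put $b=2\theta/\pi\le2/3$. For $\delta=0$, we have $b=\beta$. We construct a combination of the functions $S_\varepsilon(p)$ that looks like a positive constant at the nodes, although each of them vanishes at $\varepsilon=0$.

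**Lemma 6.** *Let $N\ge1$. Let $B$ be holomorphic near $\{\operatorname{Re}\zeta\ge0\}$ and real on $[0,\infty)$. Suppose that $B(0)=1$ and that $|B^{(l)}|\le(2N)^l$ on this half-plane for $l=0,1,2$. Then there is a real $\nu\in L^1(\mathbb R)$ such that $\|\nu\|_1\le CN^b$ and*
$$\Big|e^a\int_{\mathbb R}\nu(x)h_\delta(x-a)\,dx-1\Big|\le|B(e^{a/b})|\qquad(a\in\mathbb R).\tag{18}$$

**Proof.** Fix a smooth probability density $\chi$ supported in $[1,2]$. On the strip $|\operatorname{Im}y|\le\theta$, where $\operatorname{Re}e^{y/b}\ge0$, define
$$A(y)=B\Big(\frac{e^{y/b}}{2N}\Big),\qquad J(y)=\int\frac{\chi(s)\,ds}{(1+e^{(y+s)/b})^2},\qquad G(y)=e^{-y}\big(1-A(y)J(y)\big).$$
The averaging in $J$ will keep the constants independent of $b$.

Put $t=e^{(\operatorname{Re}y+1)/b}$. Since $e^{1/b}\ge b^{-2}$, the chain rule gives
$$|A|\le1,\qquad|A-1|,\ |A'|,\ |A''|\le t+t^2.$$
For $\operatorname{Re}\zeta\ge0$, we have $|1+\zeta|^{-2}\le\min\{1,|\zeta|^{-2}\}$ and $|(1+\zeta)^{-2}-1|\le2|\zeta|$. Moving derivatives onto $\chi$ therefore gives, for $l=0,1,2$,
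$$|J^{(l)}|\le C\min\{1,t^{-2}\},\qquad|(J-1)^{(l)}|\le Ce^{(\operatorname{Re}y+2)/b}.$$
Thus $|(1-AJ)^{(l)}|\le C$ on the strip. For $\operatorname{Re}y\le-2$, the identity $1-AJ=(1-A)+A(1-J)$ and the inequality $1/b\ge3/2$ improve this bound to $Ce^{3\operatorname{Re}y/2}$. Hence, on the whole strip,
$$|G^{(l)}(y)|\le Ce^{-|\operatorname{Re}y|/2},\qquad l=0,1,2.\tag{19}$$

For real $y$, let $W(y)$ be the mean of the values of $G-G''$ at $y+i\theta$ and $y-i\theta$. By (19), a contour shift and Plancherel's theorem,
$$\hat W(\xi)=(1+\xi^2)\cosh(\theta\xi)\,\hat G(\xi),\qquad\|\hat W\|_{H^1(\mathbb R)}\le C.$$
By (14), the function
$$M(\xi)=\frac1{(1+\xi^2)\cosh(\theta\xi)\,\hat h_\delta(-\xi)}$$
satisfies $|M|\le16$ and $|M'|\le256$.

Define $\nu_0$ by $\hat\nu_0=M\hat W$. It is real because $G$ and $h_\delta$ are real on $\mathbb R$. The Cauchy–Schwarz inequality and Plancherel's theorem give
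$$\|\nu_0\|_1\le\sqrt\pi\,\|(1+x^2)^{1/2}\nu_0\|_2\le C\|M\hat W\|_{H^1}\le C.$$
Also $\int\nu_0(x)h_\delta(x-a)\,dx=G(a)$, since both sides are continuous and have the same Fourier transform.

Finally, put $x_0=-b\log(2N)$ and $\nu(x)=e^{-x_0}\nu_0(x-x_0)$. Then $\|\nu\|_1\le CN^b$ and
$$e^a\int\nu(x)h_\delta(x-a)\,dx=1-B(e^{a/b})J(a-x_0).$$
Since $0\le J\le1$ on $\mathbb R$, inequality (18) follows. □

**Lemma 7.** *There is an absolute constant $K_1\in(0,1)$ with the following property. Let $\varepsilon_1,\dots,\varepsilon_k\ge\hat\varepsilon$ and $0\le\eta\le\Delta/e$. Put*
$$N=\min\{k,\log(\Delta/\eta)\},\qquad\gamma=K_1\Delta N^{-b},$$
*where $N=k$ if $\eta=0$. Then there are $p_0,\dots,p_k>0$ and real numbers $m_0,\dots,m_k$ such that $\sum_i|m_i|\le1$ and*
$$\Big|\sum_{i=0}^km_iS_{\varepsilon_j}(p_i)-\gamma\Big|\le\eta,\qquad j=1,\dots,k.\tag{20}$$

**Proof.** Write $\varepsilon_j=\hat\varepsilon e^{2a_j}$ and $\zeta_j=e^{a_j/b}\ge1$. There are two cases.

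Firstly, if $N=k$, take $B(\zeta)=\prod_j(\zeta_j-\zeta)/(\zeta_j+\zeta)$. On the right half-plane, each factor and its first two derivatives are bounded by $1$, $2$ and $4$. So Lemma 6 applies, and $B(\zeta_j)=0$.

Secondly, if $N<k$, take $B(\zeta)=e^{-2N\zeta}$. Lemma 6 applies again, and $|B(\zeta_j)|\le e^{-N}=\eta/\Delta$.

Let $\nu$ be given by Lemma 6, so that $\|\nu\|_1\le C_0N^b$ for an absolute constant $C_0\ge1$. Put $K_1=1/(\sqrt2\,C_0)$ and $\hat\tau=\Delta/\sqrt2$. Consider the curve
$$X(x)=\big(S_{\varepsilon_j}(\hat\tau e^x)\big)_{j=1}^k=\big(\hat\tau e^{a_j}h_\delta(x-a_j)\big)_{j=1}^k,$$
where we used (12). By (18), every coordinate of the vector
$$\frac1{C_0N^b}\int\nu(x)X(x)\,dx$$
is within $\gamma\eta/\Delta\le\eta$ of $\gamma$.

The curve is continuous and tends to zero at both ends. So $\{0\}\cup X(\mathbb R)\cup(-X(\mathbb R))$ is compact, and the vector lies in its convex hull. Carathéodory's theorem in $\mathbb R^k$ gives (20). □

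### 3.5. Main Results

**Theorem 1.** *Let $d\ge2$, $k\ge1$ and $\hat\varepsilon>0$.*

*(i) For every problem in $\mathcal P_d$, the rule of Algorithm 1 satisfies $\sup_V|F^{\mathcal R}-F|\le51\Delta k^{-\beta}$. Every global solution of (3) then has loss at most $102\Delta k^{-\beta}$.*

*(ii) There is a problem in $\mathcal P_d$, depending only on $d$, on which every $k$-point rule satisfies*
$$\inf_VF-\inf_VF^{\mathcal R}\ge K_1\Delta k^{-\beta}.$$

*(iii) For every $k$-point rule, there is a problem in $\mathcal P_d$ for which (3) has a unique solution, and its loss is at least $K_1\Delta k^{-\beta}$.*

*In (ii) and (iii), the lower level is one nondegenerate linear program with $d$ constraints.*

**Proof.** Part (i) follows from SA4 and Lemma 4, applied to each block.

Given any rule, apply Lemma 7 to its nodes with $\delta=\eta=0$. Since $\sum_jc_j=1$,
$$\sum_im_i\sum_jc_jS_{\varepsilon_j}(p_i)=\gamma=K_1\Delta k^{-\beta}.$$
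As $\sum_i|m_i|\le1$, there is $\bar p>0$ for which $r=\sum_jc_jS_{\varepsilon_j}(\bar p)$ satisfies $|r|\ge\gamma$.

For (ii), take $V=\mathbb R\times[-1,1]$, the lower level (11) with $\delta=0$ and $p=e^{v_1}$, and $f_u=v_2S(w)$. Then $F\equiv0$, while $\inf_VF^{\mathcal R}\le-|r|$.

For (iii), take $V=[-1,1]$, the lower level (11) with $\delta=0$ and $p=\bar p$, and $f_u=v(S(w)-r/2)$. Then $F(v)=-vr/2$ and $F^{\mathcal R}(v)=vr/2$. The solution of (3) is $v=-\operatorname{sign}r$, and its loss is $|r|$. □

**Theorem 2.** *Let $0\le\eta\le\Delta/e$ and $N=\min\{k,\log(\Delta/\eta)\}$. Let $E$ be the infimum, over all $(k,\eta)$-procedures, of the worst-case error on the problems in $\mathcal P_d$ for which $f_u$ is affine in $w$. Then*
$$K_1\Delta N^{-\beta}\le E\le205\,\Delta N^{-\beta}.$$
*The lower bound needs only $k+1$ linear blocks.*

**Proof.** For the upper bound, apply the rule of Algorithm 1 with $k'=\max\{1,\lfloor N/8\rfloor\}$ nodes to the answers. We have $N/16\le k'\le k$ and $\eta\le\Delta e^{-N}$. Also $\sum_j|c_j|\le e^{N/2}$. This is immediate for $k'=1$ and follows from Lemma 4 otherwise. Since $f_u$ is affine in $w$ and $\beta\le1/2$, the error is at most
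$$51\Delta(N/16)^{-\beta}+\Delta e^{-N/2}\le205\,\Delta N^{-\beta}.$$

For the lower bound, answer every query of a given procedure by zero. This determines its nodes and its estimate. Add nodes if there are fewer than $k$, and apply Lemma 7 with $\delta=0$. Take $k+1$ blocks (11), with variables $w^0,\dots,w^k$ and parameters $p_0,\dots,p_k$. Consider the two upper objectives
$$f_u^\pm(w)=\pm\Big(\sum_im_iS(w^i)-\gamma\Big).$$
Both problems belong to $\mathcal P_d$, and by (20) the zero answers are valid for both. Their exact values are $-\gamma$ and $\gamma$. So the estimate has error at least $\gamma=K_1\Delta N^{-\beta}$ on one of them. □

**Theorem 3.** *Restrict $\mathcal P_d$ to blocks with linear constraints, identity Hessian and the Euclidean norm. The lower bounds of Theorems 1 and 2 remain valid with such blocks in place of linear programs, and with $K_1$ replaced by $c_d/\sqrt{\log(eN)}$ for some $c_d>0$. For Theorem 1, take $N=k$. In particular, the exponent $\beta$ is optimal for this class.*

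**Proof.** Use (11) with $\delta=\delta_d/\log(eN)$. In the variables $\sqrt{\delta(d-1)}\,w$, the Hessian is the identity and $\sqrt\delta\,S$ is 1-Lipschitz. Repeat the two preceding lower-bound proofs, multiplying each upper objective by $\sqrt\delta$. We may assume $\delta_d\le1$, so the zero answers remain valid. The resulting lower bound is
$$\sqrt\delta\,K_1\Delta N^{-b}\ge\sqrt\delta\,K_1\Delta N^{-\beta}e^{-C_d\delta\log N}\ge\frac{K_1\sqrt{\delta_d}\,e^{-C_d\delta_d}}{\sqrt{\log(eN)}}\,\Delta N^{-\beta}.\qquad\square$$

## 4. Examples and Comparisons

The estimate of [4,5] has the order of the case $k=1$. Theorem 1 improves it as $k$ grows and shows that no rule has a better order. Table 1 lists some exponents. The lower levels of Test Problems 4 and 8 in [1] have two blocks with $d=2$.

**Table 1.** The optimal exponent, and the factor by which $k$ must grow to halve $\Delta k^{-\beta}$.

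| $d$ | 2 | 3 | 4 | 6 | 100 |
|---|---|---|---|---|---|
| $\beta$ | $1/2$ | $0.392$ | $1/3$ | $0.268$ | $0.0638$ |
| $2^{1/\beta}$ | $4$ | $5.9$ | $8$ | $13.3$ | $5.3\times10^4$ |

In the setting of Theorem 2, a worst-case error of at most $\Delta/R$ requires both
$$k\ge(K_1R)^{1/\beta}\qquad\text{and}\qquad\eta\le\Delta\exp\big(-(K_1R)^{1/\beta}\big).$$
Note that $1/\beta\ge\sqrt d$. So gaining a sufficiently large constant factor requires a number of solves, and a number of correct digits, that are both exponential in $\sqrt d$. We have not optimized $K_1$, so these statements concern orders and are not numerical predictions for the test problems of [1].

There is no conflict with the high orders in [6,7]. The difficult parameter $p$ depends on $\hat\varepsilon$ and on the rule. In Theorem 1(ii), the upper-level minimization itself selects such a parameter.

The last example explains why (3) extrapolates before minimizing over $v$.

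**Example 1.** Take (11) with $\delta=0$ and $p=\Delta/\sqrt2$. Since $h_0(x)\ge\kappa^2/(2\cosh x)\ge e^{-|x|}/4$, formula (12) gives $S_\varepsilon(p)>\Delta/6$ for all $\varepsilon\ge\hat\varepsilon$. Let
$$V=[0,1],\qquad f_u^\pm=v\big(S(w)\pm\Delta/6\big).$$
For every $\varepsilon\ge\hat\varepsilon$, the two smoothed problems have the same unique solution $(v,w,\lambda)$, with $v=0$, and the same optimal value. The exact losses of a decision $v$ are $v\Delta/6$ and $(1-v)\Delta/6$. Hence any decision computed only from these smoothed solutions and optimal values has loss at least $\Delta/12$ on one of the two problems.

## 5. Conclusions

In this paper, we studied the smoothing of [1] with a parameter bounded below by $\hat\varepsilon$. On the class $\mathcal P_d$, fixed linear extrapolation with $k$ nodes reduces the worst-case error to exactly the order $\sqrt{d\hat\varepsilon}\,k^{-\beta}$, where $\beta=\frac2\pi\arcsin(d^{-1/2})$. For affine upper objectives and arbitrarily many blocks, deterministic nonlinear or adaptive use of objective values gives no better order. In that setting, only about $\log(\Delta/\eta)$ values of accuracy $\eta$ are useful.

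Three questions remain open. Theorem 3 leaves a gap of order $\sqrt{\log(eN)}$ for strongly convex lower levels. The lower bound for nonlinear procedures uses $k+1$ blocks, and we do not claim it for a single block. Finally, each copy of (2) uses one parameter for all its constraints, and we have not treated a separate parameter for each constraint.
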